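\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\enc}[2]{\langle #1\rangle_{#2}}

\title{A Short Construction of Categorizer Automata\\ for Integer Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many decisions depend on a discounted sum of rewards only through the interval, or bin, in which it falls. A \emph{categorizer automaton} determines this bin from the infinite sequence of rewards. For bounded integer rewards, an integer discount factor, and rational bin endpoints, Bertrand, Ghorpade, Rajasekaran, Rubin, and Vardi proved that a number of states linear in the number of bins suffices. We give a simpler proof. Our automaton adds up the rewards and stores the running total as a floating-point offset from the nearest endpoint. It has one update rule, and its correctness rests on one lemma, which says that the exponent can be capped. With $n$ bins, rewards bounded by $\mu$, discount factor $d$, and endpoint denominators at most $q$, it has $\mathcal O(n\mu(q+\log_d\mu))$ states, improving the earlier bound $\mathcal O(n\mu q(1+\log_d(\mu q)))$. The same number of arithmetic operations suffices to build it, with its transitions stored in a compact table. Under the same assumptions, we also rederive the pseudo-polynomial algorithm for maximizing expected piecewise-constant utility in Markov decision processes.
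\end{abstract}

\section{Introduction}

In verification and in planning, the quality of a non-terminating execution is commonly measured by discounting the rewards it collects \citep{AHM03,Puterman94}. With discount factor $d>1$, the rewards $a_0a_1\cdots$ are worth $\DS_d(a_0a_1\cdots)=\sum_{i\ge0}a_id^{-i}$.

Questions about this number can sometimes be answered by a finite automaton that reads the rewards. A \emph{comparator automaton} decides how the discounted sum compares with one threshold \citep{BCV21,BCV22}. A \emph{categorizer automaton}, introduced by \citet{BGRRV26a}, decides which of $n$ intervals partitioning $\R$ contains it. Running one comparator per endpoint gives a state bound exponential in $n$. The main theorem of Bertrand et al.\ brings this down to
\begin{equation}\label{eq:old}
\mathcal O\big(n\mu q_B(1+\log_d(\mu q_B))\big),
\end{equation}
with the same bound on the construction time. Here $d$ is an integer, the rewards are integers of absolute value at most $\mu$, and the endpoints are rationals with denominators at most $q_B$.

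Their automaton simulates all the comparators at once, in compressed form. The proof characterizes the three possible outcomes of each comparison and shows that a settled comparison stays settled. It then shows that the unsettled comparisons form a contiguous block, that all of them can be reconstructed from one, and that eventually at most one remains. There are three forms of state, according to whether many, one, or no comparisons are unsettled, and transitions are defined separately for each form.

In this paper, we give a proof that does not simulate the comparators. Our automaton keeps a single number, the sum of the first $k$ discounted rewards, and writes it as $t+zd^{-k}$, where $t$ is the nearest endpoint. If $|z|$ exceeds $2\mu$, the remaining rewards cannot change the bin, and the automaton stops. The only unbounded quantity is then the exponent $k$. Close to an endpoint the partition looks the same at every scale, so for large $k$ the update does not depend on $k$, and the automaton can stop counting.

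This observation (Lemma~\ref{lem:cap}) is the only lemma we need. No status is attached to the individual endpoints, so nothing has to be proved about the persistence, order, or reconstruction of statuses, and the number of nearby endpoints plays no role. Under the same assumptions, counting the states gives
\[
\mathcal O\big(n\mu(q_B+\log_d\mu)\big),
\]
in which the denominator and the logarithm are added instead of multiplied.

\paragraph{Applications}
Bertrand et al.\ use their automaton to maximize expected utility in Markov decision processes (MDPs) with integer rewards and an integer discount factor. For piecewise-constant utilities, they optimize a weighted sum of probabilities of B\"uchi events by the method of \citet{CY98}. Our automaton can be used in the same way. We note in Section~\ref{sec:app} that the classical average-reward problem is already enough, because each state names a bin and each run eventually names only the correct one.

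\paragraph{Related Work}
The closest work is that of \citet{BGRRV26a}, and we keep two of its ideas. One is that distinct endpoints are at least $q_B^{-2}$ apart, so that only logarithmically many steps need to be counted. The other is to use an endpoint, a rescaled distance, and a step count as a state, which they do while several comparisons are unsettled. Up to sign, the rescaled distance is the standard \emph{gap value} \citep{BH14,BCV22}, and our tail estimate and integrality argument are the usual ones for gap values. For a single threshold, \citet{BCV21} pair an integer gap with a position in the periodic expansion of the threshold, and so already use only $\mathcal O(\mu)$ values per position. Scale invariance near boundary points is familiar from automata that read base-$d$ expansions of real vectors \citep{BBD10}. Our contribution is the nearest-endpoint encoding with a capped exponent, and the shorter proof and smaller bound that it gives.

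We do not treat non-integer discount factors, for which categorizer automata need not exist \citep{BGRRV26a}. See \citet{BGRRV26b} for probabilistic questions in that setting.

\section{Categorizer Automata}

We first recall the notion of a categorizer automaton (Definition~\ref{def:cat}) and then prove the size bound (Theorem~\ref{thm:size}). The proof uses no outside results.

\subsection{Preliminaries}

\paragraph{Transition Systems}
A deterministic \emph{transition system} $\mathcal T=(Q,\Sigma,q_{\mathrm{init}},\delta)$ has a finite state set $Q$, a finite alphabet $\Sigma$, an initial state $q_{\mathrm{init}}$, and a map $\delta:Q\times\Sigma\to Q$. On an infinite word $a_0a_1\cdots\in\Sigma^\omega$, its \emph{run} $\rho_0\rho_1\cdots$ is given by $\rho_0=q_{\mathrm{init}}$ and $\rho_{k+1}=\delta(\rho_k,a_k)$.

\paragraph{B\"uchi Acceptance}
A run \emph{satisfies} a set $F\subseteq Q$ if $\rho_k\in F$ for infinitely many $k$.

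\subsection{Discounted Sums and Binnings}

\paragraph{Discounted Sums}
Let $\mu\ge1$ and $d\ge2$ be integers, and put $\Sigma_\mu=\{-\mu,\dots,\mu\}$. The \emph{partial sums} of $w=a_0a_1\cdots\in\Sigma_\mu^\omega$ are $x_k=\sum_{i<k}a_id^{-i}$, and $\DS_d(w)$ is their limit. Summing a geometric series gives
\begin{equation}\label{eq:tail}
|\DS_d(w)-x_k|\le 2\mu d^{-k}\qquad\text{for all }k\ge0.
\end{equation}

\paragraph{Binnings}
A \emph{binning} $B=\{I_1,\dots,I_n\}$ divides $\R$ into $n\ge2$ disjoint nonempty intervals, called \emph{bins} and listed from left to right. Bins may be open, closed, half-open, or single points. The boundary points between consecutive bins are the \emph{endpoints}. There are at most $n-1$ of them, and an interval that contains no endpoint lies within one bin. We call $B$ \emph{rational} when every endpoint $t$ is rational. We then write $q_t$ for the reduced denominator of $t$, and $q_B=\max_t q_t$.

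\begin{definition}[\citealp{BGRRV26a}]\label{def:cat}
A \emph{categorizer automaton} for $(\mu,d,B)$ consists of a deterministic transition system over $\Sigma_\mu$ and sets of states $F_1,\dots,F_n$ such that, for each $i$, the words whose runs satisfy $F_i$ are exactly the words $w$ with $\DS_d(w)\in I_i$.
\end{definition}

\subsection{Construction with a Capped Exponent}

\begin{theorem}\label{thm:size}
For all integers $\mu\ge1$ and $d\ge2$ and every rational binning $B$ with $n$ bins, there is a categorizer automaton for $(\mu,d,B)$ with $\mathcal O(n\mu(q_B+\log_d\mu))$ states. Its sets $F_1,\dots,F_n$ partition the states, and every run eventually stays in one of them. It can be constructed in $\mathcal O(n\mu(q_B+\log_d\mu))$ time with unit-cost arithmetic, in a form that returns any transition in constant time.
\end{theorem}

Since $q_B+\log_d\mu\le q_B(1+\log_d(\mu q_B))$, this implies the bound~\eqref{eq:old}, which is Theorem~1 of \citet{BGRRV26a}. We comment on the cost model after the proof.

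Fix $\mu$, $d$, and $B$, and let $K\ge1$ be the least integer with $d^K>6\mu q_B^2$. Any two distinct endpoints $t,t'$ then satisfy
\begin{equation}\label{eq:sep}
|t-t'|\ \ge\ \frac1{q_tq_{t'}}\ >\ 6\mu d^{-K}.
\end{equation}

\paragraph{High-Level Idea}
The automaton computes $x_0,x_1,\dots$ by repeated addition, and stops once the error bar in~\eqref{eq:tail} contains no endpoint. If it never stops, the partial sums converge to an endpoint. In both cases the bin is known. The automaton counts its steps only up to $K$, and we check that this does not affect the computation.

\paragraph{Encoding a Number}
Given $x\in\R$ and an integer $k\ge0$, let $t$ be the endpoint nearest to $x$, taking the smaller one in case of a tie. Write $x=t+zd^{-k}$, call $z$ the \emph{offset}, and define
\[
\enc{x}{k}=
\begin{cases}
(t,\,z,\,\min\{k,K\}) & \text{if } |z|\le2\mu,\\
\text{the bin containing }x & \text{otherwise.}
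\end{cases}
\]

\begin{lemma}\label{lem:cap}
Let $t$ be an endpoint and let $|v|\le3\mu$. Then $\enc{t+vd^{-k}}{k+1}$ is the same for all $k\ge K$. If it is a triple, it equals $(t,dv,K)$.
\end{lemma}

\begin{proof}
The point $y=t+vd^{-k}$ is within $3\mu d^{-K}$ of $t$. By~\eqref{eq:sep}, its nearest endpoint is $t$, so its offset is $d^{k+1}(y-t)=dv$. As $k$ varies, $y$ stays at $t$ or stays in one of the intervals $[t-3\mu d^{-K},t)$ and $(t,t+3\mu d^{-K}]$. These contain no endpoint, so the bin of $y$ does not depend on $k$ either.
\end{proof}

\paragraph{Transition System}
The states are the $n$ bins, which are sinks, and the triples $(t,z,k)$ in which $t$ is an endpoint, $0\le k\le K$, $|z|\le2\mu$, and $z$ belongs to
\[
Z_{t,k}=
\begin{cases}
\Z-d^kt & \text{if } k<K,\\
\frac1{q_t}\Z & \text{if } k=K.
\end{cases}
\]
The initial state is $\enc00$, and the update rule adds the next reward:
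\begin{equation}\label{eq:rule}
\delta\big((t,z,k),a\big)=\enc{t+(z+a)d^{-k}}{k+1}.
\end{equation}
These values are states. Indeed, for $k\le K$ we have $\Z-d^kt\subseteq Z_{t,k}$, so $\enc xk$ is a state whenever $d^kx\in\Z$. This covers the initial state, and it covers~\eqref{eq:rule} for $k<K$, where $d(d^kt+z+a)\in\Z$. For $k=K$, Lemma~\ref{lem:cap} shows that~\eqref{eq:rule} is a bin or the triple $(t,d(z+a),K)$, and $d(z+a)\in\frac1{q_t}\Z$.

\paragraph{Acceptance Conditions}
Let $F_i$ consist of the sink $I_i$ and all triples $(t,z,k)$ with $t\in I_i$. These sets partition the states. It therefore suffices to show that the run $\rho$ on a word $w=a_0a_1\cdots$ eventually stays in the set $F_i$ for which $\DS_d(w)\in I_i$.

We claim that $\rho_k=\enc{x_k}{k}$ up to and including the first visit to a sink. This holds for $k=0$. Suppose that $\rho_k=\enc{x_k}k=(t,z,h)$, so that $x_k=t+zd^{-k}$ and $h=\min\{k,K\}$. Then
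\[
\rho_{k+1}=\enc{t+(z+a_k)d^{-h}}{h+1}=\enc{t+(z+a_k)d^{-k}}{k+1}=\enc{x_{k+1}}{k+1}.
\]
The middle equality is trivial if $k\le K$, and is Lemma~\ref{lem:cap} with $v=z+a_k$ otherwise. This proves the claim.

If the run first enters a sink at step $k$, that sink is the bin of $x_k$, and every endpoint is more than $2\mu d^{-k}$ away from $x_k$. By~\eqref{eq:tail}, $\DS_d(w)$ lies in the same bin.

If the run never enters a sink, then by Lemma~\ref{lem:cap} all states $\rho_k$ with $k\ge K$ carry the same endpoint $t$. Hence $|x_k-t|\le2\mu d^{-k}$ for all $k\ge K$, and $\DS_d(w)=t$. From step $K$ on, the run stays in the set $F_i$ with $t\in I_i$, as required.

\paragraph{Size}
For each endpoint there are at most $4\mu+1$ offsets for each $k<K$, and at most $4\mu q_B+1$ for $k=K$. Since $K\le1+\log_d(6\mu q_B^2)$,
\[
|Q|\ \le\ n+(n-1)\big((4\mu+1)K+4\mu q_B+1\big)\ =\ \mathcal O\big(n\mu(q_B+\log_d\mu)\big).
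\]

\paragraph{Time}
The states and the sets $F_i$ can be listed directly from their definitions. Rule~\eqref{eq:rule} depends on $z$ and $a$ only through $v=z+a$. We therefore store $\enc{t+vd^{-k}}{k+1}$ for all $t$, $k$, and $v\in Z_{t,k}\cap[-3\mu,3\mu]$. This table has $\mathcal O(n\mu(K+q_B))$ entries, and a transition is one lookup.

An entry takes constant time once the point $y=t+vd^{-k}$ has been located among the endpoints. For $k=K$, it lies at $t$ or between $t$ and a neighboring endpoint (or $\pm\infty$), by~\eqref{eq:sep}. For $k<K$, we have $y=(\lfloor d^kt\rfloor+c)d^{-k}$ for an integer $c$ with $|c|\le3\mu$. With $k$ and $c$ fixed, these points are nondecreasing in $t$, so one merge with the sorted endpoints locates all of them in $\mathcal O(n)$ steps. The total time is $\mathcal O(n\mu(K+q_B))$, and the proof of Theorem~\ref{thm:size} is complete.\hfill$\square$

\paragraph{Remark on the Cost Model}
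\citet{BGRRV26a} specify their transitions by formulas and do not fix a cost model. We charge one unit for each table access and each arithmetic operation, including comparison and rounding. Some compact form of $\delta$ is necessary, both for their time bound and for ours. Take $d=2$ and $B=\{(-\infty,0),[0,\infty)\}$. For symbols $a<b$, the words $a(-b)^\omega$ and $b(-b)^\omega$ have discounted sums $a-b<0$ and $0$. Distinct first symbols must therefore lead to distinct states. So every categorizer automaton for this instance has at least $(2\mu+1)^2$ transitions, whereas both time bounds are $\mathcal O(\mu(1+\log\mu))$.

\section{Application: Expected Utility in MDPs}\label{sec:app}

We now derive from Theorem~\ref{thm:size} the exact synthesis result of \citet{BGRRV26a}, by a reduction to average rewards.

\subsection{Preliminaries}

\paragraph{MDPs and Policies}
An MDP $\mathcal M$ has a finite state set $S$, an initial state $s_{\mathrm{init}}$, and a finite nonempty set of actions at each state. Taking action $\alpha$ at $s$ earns an integer reward $r(s,\alpha)$ and leads to $s'$ with rational probability $P(s,\alpha,s')$. The MDP also specifies an integer discount factor $d\ge2$. We write $|\mathcal M|$ for its size with numbers in binary, and $\mu_{\mathcal M}$ for the least positive integer that bounds all $|r(s,\alpha)|$. A \emph{policy} $\theta$ chooses each action, possibly at random, as a function of the history. We write $\mathbb E^\theta$ for expectation over the resulting infinite plays.

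\paragraph{Average Rewards}
We use the following classical result. The time bound comes from solving a linear program.

\begin{proposition}[{\citealp{HK79}; \citealp[Ch.~9]{Puterman94}}]\label{prop:avg}
Give each state of a finite MDP with rational transition probabilities a rational weight, and let $W_k$ be the weight of the state visited at step $k$. The supremum over all policies $\theta$ of $\liminf_{N\to\infty}\frac1N\sum_{k<N}\mathbb E^\theta[W_k]$ is rational and is attained by a deterministic memoryless policy. The value and such a policy can be computed in polynomial time.
\end{proposition}

\subsection{Problem Statement}

An instance consists of an MDP $\mathcal M$ as above, a rational binning $B=\{I_1,\dots,I_n\}$, and rationals $u_1,\dots,u_n$. The \emph{utility} $u:\R\to\R$ equals $u_i$ on $I_i$, and the goal is to maximize $V^\theta=\mathbb E^\theta[u(\DS_d)]$, where $\DS_d$ is applied to the rewards of the play.

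\begin{theorem}[{\citealp[Thm.~2]{BGRRV26a}}]\label{thm:mdp}
For every such instance, $\sup_\theta V^\theta$ is rational and is attained by a finite-memory policy. The value and the policy can be computed in time polynomial in $|\mathcal M|$, $n$, $\mu_{\mathcal M}$, $q_B$, and the bit-lengths of the endpoints and of the $u_i$.
\end{theorem}

Their approximation algorithm for piecewise-Lipschitz utilities calls this result as a subroutine, so it applies without change.

\subsection{Proof of Theorem~\ref{thm:mdp}}

\paragraph{Product}
Take the automaton of Theorem~\ref{thm:size} for $(\mu_{\mathcal M},d,B)$. Form the MDP on $S\times Q$ that starts at $(s_{\mathrm{init}},q_{\mathrm{init}})$, and in which action $\alpha$ leads from $(s,p)$ to $(s',\delta(p,r(s,\alpha)))$ with probability $P(s,\alpha,s')$. The second component is a function of the history in $\mathcal M$, so we may identify the plays and policies of the two MDPs. Give $(s,p)$ the weight $u_i$, where $i$ is the unique index with $p\in F_i$.

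\paragraph{Reduction}
By Theorem~\ref{thm:size}, on every play $W_k=u(\DS_d)$ for all large $k$. Bounded convergence gives $\mathbb E^\theta[W_k]\to V^\theta$, so the long-run average weight of every policy $\theta$ equals $V^\theta$. Now apply Proposition~\ref{prop:avg}. A memoryless policy of the product is a policy of $\mathcal M$ with memory $Q$, and the running time follows from the bound on $|Q|$.\hfill$\square$

\section{Conclusion}

For bounded integer rewards, an integer discount factor, and rational endpoints, a categorizer automaton only has to maintain the partial sum relative to its nearest endpoint, with a capped exponent. This gives a short proof that linearly many states in the number of bins suffice, and it lowers the bound to $\mathcal O(n\mu(q_B+\log_d\mu))$. The integrality of $d$ is what confines the offsets to a finite set, so non-integer discount factors remain outside the reach of this construction.

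\end{document}
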